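\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\fbox{}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\Tr}{\mathrm{Tr}}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{An Additive Redundancy Law for Iterative Erasure Decoding of High-Rate Binary Linear Codes, and Distance--Threshold Bounds at All Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
This paper studies the redundancy that a binary linear code of length $n$ needs in order to have minimum distance greater than $2t$ and to correct $f$ random erasures by belief propagation (BP). The decoder may use any fixed linear graphical model, with arbitrary redundant rows and hidden variables.
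Suppose that $A=f+t\log_2 n$ satisfies $\log n\ll A\le n^{o(1)}$ and that the model has size $2^{o(A)}$. It is shown that the least possible redundancy is then $(1+o(1))A$. With exponentially many redundant rows it is $(1+o(1))\max\{f,t\log_2 n\}$.
Bounds at fixed rate are also derived for models of size $2^{o(n)}$. Relative distance $\delta$ forces a relative gap to capacity of order at least $\delta^2/\log^2(1/\delta)$. If a fraction $p$ of the bits is received and $p\le 1-2\delta\le 1/4$, the best rate is $p(1-2\delta)$ up to a factor logarithmic in $1/(1-2\delta)$.

\subsection*{Keywords}
Redundant parity check matrix, Binary erasure channel, Minimum distance, BP threshold

\section{Introduction}
The performance of BP on the binary erasure channel (BEC) depends on the stopping sets of the parity check matrix \cite{Di2002}, and linearly dependent rows can remove stopping sets \cite{Schwartz,Hollmann}. Wadayama \cite{Wadayama} studied what such rows can buy. His {\em redundant extension} divides the rows of a matrix into groups of $L$ and takes all linear combinations within each group. For dense random matrices and $L$ proportional to $n$, he obtained a larger critical exponent of the stopping set distribution than that of regular low-density parity-check (LDPC) ensembles, and he singled out high rates as promising. This comparison is between particular ensembles. It does not tell us what exponentially many rows achieve that {\em no} code with a small graph can achieve.

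A natural candidate is a large minimum distance together with a good BP threshold. The conflict between these two goals is familiar from examples. Di, Richardson and Urbanke \cite{DRU} showed that the known capacity-achieving standard LDPC ensembles have sublinear distance. Spatial coupling improves the threshold \cite{KRU}, but the relative distance decreases as the coupled chain grows \cite{MLC}.

The published converse results that we know of do not settle whether this conflict is unavoidable. Schwartz and Vardy \cite[Cor.~6]{Schwartz} proved that the stopping redundancy is exponential if both the code and its dual have linear distance, a hypothesis which excludes LDPC codes. Zhu \cite{Zhu} proved that redundant rows up to a certain logarithmic weight do not change the threshold of random regular LDPC codes. The density bound of Sason and Urbanke \cite{SU} applies to all codes, but it does not involve the distance, and hidden variables circumvent it \cite{PSU}.

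In this paper the conflict is quantified for all binary linear codes and all linear graphical models of subexponential size. The model must be fixed before the erasure pattern is seen, so Gaussian elimination on the erased columns is not covered. The main result (Theorems \ref{additive} and \ref{tight}) is asymptotically exact. If $f+t\log_2 n$ lies between $\omega(\log n)$ and $n^{o(1)}$, the optimal redundancy is asymptotic to
\[
f+t\log_2 n \quad\mbox{or}\quad \max\{f,\ t\log_2 n\},
\]
according as the size of the model is polynomial or unrestricted. Theorems \ref{upper} and \ref{lower} treat fixed rates. Their bounds agree within a factor 2 in a high rate regime and within a logarithmic factor in a low rate regime. At intermediate rates they place the gap to capacity between the orders $\delta^2/\log^2(1/\delta)$ and $\delta$.

All the converses come from one observation (Lemma \ref{window}): a successful iterative decoder must pass through linear relations of every intermediate weight. Arguments through an intermediate stage are well known for resolution width \cite{BW} and for the overlap gap property \cite{Gamarnik}. Here the intermediate weights are excluded by the minimum distance alone, and the code need not be random.

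\section{Iterative decoders and dictionaries}
This section introduces the decoder model and collects some standard estimates.

\subsection{Notation}
Let $C$ be a binary linear code of length $n$, dimension $k$, redundancy $m\defeq n-k$ and minimum distance $d$. Logarithms have base 2, and $h(x)$ is the binary entropy function. The Hamming weight of $\ve a\in F_2^n$ is $|\ve a|$, and its {\em bias} is
\begin{equation}
\beta(\ve a)\defeq 1-2|\ve a|/n.
\end{equation}
The unit vectors are $\ve e_1,\ldots,\ve e_n$.

We write $[\ve a]$ for the linear functional $\ve c\mapsto \ve a\cdot\ve c$ on $C$. There are $2^k$ functionals, and the vectors representing any one of them form a coset of $C^\perp$.

The set of unerased positions is $K\subseteq[1,n]$. By {\em $f$ random erasures} we mean that $K$ is uniform among the sets of size $n-f$. In this case
\begin{equation}\label{contain}
\Pr[\mathrm{supp}(\ve a)\subseteq K]\le
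\min\left\{\Bigl(\frac{1+\beta(\ve a)}2\Bigr)^{f},\Bigl(1-\frac fn\Bigr)^{|\ve a|}\right\}.
\end{equation}

\subsection{Dictionaries}
On the BEC an iterative decoder only adds quantities that it already knows. The graph determines which quantities it can store.

\begin{definition}[Dictionary]
A {\em dictionary} for $C$ is a set $U$ of functionals on $C$ containing $0,[\ve e_1],\ldots,[\ve e_n]$. Its size is $N\defeq\#U$.
The functionals {\em derived from $K$} are $0$, the $[\ve e_j]$ with $j\in K$, and, recursively, every element of $U$ which is a sum of two derived functionals.
We say that $U$ {\em decodes} $K$ if all $[\ve e_j]$ are derived. The probability of this event under $f$ random erasures is denoted by $P_U(f)$.
\hfill\qed
\end{definition}
If $K$ is decoded, a codeword is determined by its restriction to $K$. In particular, $P_U(f)>0$ implies $f\le m$.

\begin{example}
For the even weight code of length 4, the dictionary
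$\{0,[\ve e_1],\ldots,[\ve e_4],[\ve e_1\oplus\ve e_2]\}$
decodes every set of size 3. For $K=\{1,3,4\}$, it first derives $[\ve e_3]+[\ve e_4]=[\ve e_1\oplus\ve e_2]$ and then $[\ve e_2]$.
\hfill\qed
\end{example}

A {\em linear realization} of $C$ \cite{Forney} consists of the code bits, hidden variables taking values in binary vector spaces, and local constraints. Each constraint requires some of the variables to form a word of a linear local code. The projection of the solution space onto the code bits must equal $C$.

\begin{lemma}\label{models}
For each of the following decoders there is a dictionary of the stated size which derives every bit that the decoder recovers.

(a) BP on a parity check matrix with $M$ rows and $n_1\ge n$ columns, of which $n_1-n$ are punctured: $N\le (M+1)n_1+1$.

(b) The sum-product algorithm on a linear realization whose local codes have dimensions $\kappa_1,\kappa_2,\ldots$: $N\le n+1+\sum_\nu 2^{\kappa_\nu}$.

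The schedule and the number of iterations are arbitrary.\\
(Proof)
Fix a linear map which extends each codeword to a solution of all the constraints. Through this map, every linear form in the variables becomes a functional on $C$.

(a) Let $U$ contain $0$, the variables, and all partial sums $s_i=y_1+\cdots+y_i$ of each check $y_1+\cdots+y_w=0$. Thus $s_0=s_w=0$. If every $y_i$ except $y_j$ is derived, we can derive $s_1,\ldots,s_{j-1}$, then $s_{w-1},\ldots,s_j$, and finally $y_j=s_{j-1}+s_j$.

(b) Let $U$ contain $0$, the code bits, and all linear forms in the variables of a single constraint. Constraint $\nu$ contributes at most $2^{\kappa_\nu}$ functionals. On the BEC each message is uniform on an affine subspace, so it specifies the values of a space of linear forms. Every form sent or recovered by a node is, as a functional, a sum of forms which that node has received. All partial sums belong to $U$, and the claim follows by induction on the messages.
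\hfill\qed
\end{lemma}
By the {\em size} of a graphical model we mean the bound on $N$ in this lemma.

\subsection{Weights in a coset of the dual code}
The next lemma consists of two standard moment estimates.

\begin{lemma}\label{count}
Let $u$ be a functional on $C$.

(a) If $d>2t$ for an integer $t\ge1$, and $\lambda>0$, then
\begin{equation}
\#\{\ve a:[\ve a]=u,\ \beta(\ve a)\ge\lambda\}\le 2^m\Bigl(\frac{t}{n\lambda^2}\Bigr)^t.
\end{equation}

(b) If $0<\rho<1$ and $\beta(\ve c)\le\rho$ for every nonzero $\ve c\in C$, then for $w\ge1$,
\begin{equation}
\#\{\ve a:[\ve a]=u,\ |\ve a|=w\}\le 2\Bigl(\frac{en}{w}\Bigr)^w(2^{-k}+\rho^{w-1}).
\end{equation}
(Proof)
(a) Choose $\ve a$ uniformly among the $2^m$ representatives of $u$. Since $d>2t$, any $2t$ coordinates of $\ve a$ are independent and uniform. Hence $E[(n\beta(\ve a))^{2t}]$ is the number of sequences in $[1,n]^{2t}$ in which every index occurs an even number of times. This is at most $1\cdot3\cdots(2t-1)\,n^t\le(tn)^t$. The Markov inequality gives the claim.

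(b) Let $j_1,\ldots,j_w$ be independent and uniform in $[1,n]$. By orthogonality of characters, the probability that $[\ve e_{j_1}]+\cdots+[\ve e_{j_w}]=u$ is
\[
q_w(u)=2^{-k}\sum_{\ve c\in C}(-1)^{u(\ve c)}\beta(\ve c)^w .
\]
The number to be bounded is at most $q_w(u)n^w/w!$.
Let $v$ be the odd member of $\{w-1,w\}$. Since $q_v(0)\ge0$, the negative terms of $\sum_{\ve c}\beta(\ve c)^v$ do not outweigh the positive ones. Therefore
\[
\sum_{\ve c}|\beta(\ve c)|^w\le 2\sum_{\beta(\ve c)>0}\beta(\ve c)^v\le 2(1+2^k\rho^{w-1}).
\]
The inequality $w!\ge(w/e)^w$ completes the proof.
\hfill\qed
\end{lemma}

\subsection{Redundant extension of a block diagonal matrix}
Our constructions use the extension of \cite{Wadayama}. Divide the columns into $B$ blocks, and let $H$ have $L$ rows supported on each block. The redundant extension $H^{(L)}$ consists of the $2^L-1$ nontrivial combinations of the rows of each block. If the erased columns of a block are linearly independent, then each of them is the only erased position of some row of $H^{(L)}$, and BP recovers the block.

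\begin{lemma}\label{blocks}
Let the entries of $H$ inside the blocks be independent and uniform, and let $0<\eta<1$. Suppose that, under $f$ random erasures, each block has at most $(1-\eta)L$ erasures on average. Then the ensemble average of the failure probability of BP on $H^{(L)}$ is at most $2Be^{-\eta^2L/8}$.\\
(Proof)
The Chernoff bounds hold for sampling without replacement \cite{Hoeffding}. Thus a block has more than $(1-\eta/2)L$ erasures with probability at most $e^{-\eta^2L/8}$. If it has no more than this number, its erased columns are dependent with probability at most $2^{-\eta L/2}\le e^{-\eta^2L/8}$.
\hfill\qed
\end{lemma}

\section{Redundancy of high rate codes}
We first prove the lemma on intermediate weights. It is then used to determine the optimal redundancy at high rate.

\subsection{Relations of intermediate weight}
One addition can double the weight of a vector, so the vectors handled by a decoder can jump over a narrow range of weights. The next lemma shows that sums of a bounded number of them cannot.

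\begin{lemma}\label{window}
Let $U$ be a dictionary of size $N$. Assume that
\begin{equation}\label{range}
\frac1n\le\theta\le\frac12,\qquad \frac{m+1}{n}+h(\theta)\le\lambda\le1 .
\end{equation}
Then there is a set $W$ of at most $(N+2n^2)^{1/\theta}$ functionals with the following property. Every $K$ decoded by $U$ contains the support of a vector $\ve a$ satisfying
\begin{equation}
[\ve a]\in W,\qquad |\beta(\ve a)-\lambda|\le3\sqrt\theta .
\end{equation}
(Proof)
Put $s\defeq(1-\lambda)n$, so that $s+nh(\theta)\le k-1$.

{\em Step 1: definition of $W$.}
For $X\subseteq[1,n]$, call a functional {\em $X$-light} if it has a representative with fewer than $\theta n$ ones outside $X$. If $\#X<s$, there are at most $2^{s+nh(\theta)}\le2^{k-1}$ such functionals. So $n+1$ independent uniform functionals are all $X$-light with probability at most $2^{-n-1}$. By the union bound, there is a set $G$ of at most $n+1$ functionals such that, for every $X$ with $\#X<s$, some member of $G$ is not $X$-light.

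Write each member of $G$ as a sum of at most $n$ of the $[\ve e_j]$, and add the partial sums to $U$. This gives a dictionary $U'$ of size at most $N+2n^2$. Let $W$ be the set of sums of at most $1/\theta$ elements of $U'$. Since $0\in U'$, we have $\#W\le(N+2n^2)^{1/\theta}$. Note that $W$ does not depend on $K$.

{\em Step 2: selection of vectors.}
Suppose that $U$ decodes $K$. Then $U'$ derives every member of $G$ from $K$. Carrying out this derivation on representatives gives a sequence $\ve b_1,\ve b_2,\ldots$ of vectors supported in $K$. Each $\ve b_i$ is zero, a unit vector, or a sum of two earlier vectors. Each $[\ve b_i]$ lies in $U'$, and every member of $G$ occurs among the $[\ve b_i]$.

Start with $X=\emptyset$ and scan the sequence. If the current vector has at least $\theta n$ ones outside $X$, {\em select} it and add its support to $X$. Stop as soon as $\#X\ge s$.

At any time, every vector already scanned has fewer than $\theta n$ ones outside $X$. This has two consequences. First, $\#X$ does reach $s$, since otherwise all members of $G$ would be $X$-light at the end. Second, each selection adds fewer than $2\theta n$ positions to $X$, since the selected vector is a unit vector or a sum of two scanned vectors.

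Let $\ve a_1,\ldots,\ve a_r$ be the selected vectors. Each added at least $\theta n$ positions, so $r\le1/\theta$. The final set $X$ is the union of their supports, and $s\le\#X<s+2\theta n$.

{\em Step 3: a random combination.}
Partition $X$ into classes according to the nonzero pattern $(a_{1j},\ldots,a_{rj})$ of a position $j$. All positions of a class entered $X$ at the same selection, so each class has fewer than $2\theta n$ elements.

Let $\ve a$ be a uniformly random linear combination of $\ve a_1,\ldots,\ve a_r$. It vanishes outside $X$ and is constant on each class. Its values on the classes are uniform and pairwise independent, because two distinct nonzero binary patterns are linearly independent. Hence $|\ve a|$ has mean $\#X/2$ and variance at most $2\theta n\cdot n/4$. Some combination therefore satisfies
\[
\bigl|\,|\ve a|-s/2\,\bigr|\le\theta n+n\sqrt{\theta/2}.
\]
This gives $|\beta(\ve a)-\lambda|\le2\theta+\sqrt{2\theta}\le3\sqrt\theta$. The vector $\ve a$ is supported in $K$, and $[\ve a]\in W$.
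\hfill\qed
\end{lemma}

\subsection{Lower bound on the redundancy}
Combining Lemmas \ref{count} and \ref{window} gives a finite length bound.

\begin{lemma}\label{finite}
Assume (\ref{range}), $\lambda>3\sqrt\theta$, $d>2t\ge2$ and $P_U(f)>0$. Then
\begin{eqnarray}\nonumber
m&\ge& f\bigl(1-\log(1+\lambda+3\sqrt\theta)\bigr)+t\log\frac{n(\lambda-3\sqrt\theta)^2}{t}\\
&&{}-\frac1\theta\log(N+2n^2)+\log P_U(f).\label{finitebound}
\end{eqnarray}
(Proof)
Apply the union bound to all vectors $\ve a$ with $[\ve a]\in W$ and $|\beta(\ve a)-\lambda|\le3\sqrt\theta$. By Lemma \ref{window}, Lemma \ref{count}(a) and (\ref{contain}),
\[
P_U(f)\le \#W\cdot 2^m\Bigl(\frac{t}{n(\lambda-3\sqrt\theta)^2}\Bigr)^{t}\Bigl(\frac{1+\lambda+3\sqrt\theta}{2}\Bigr)^{f}.
\]
Taking logarithms yields (\ref{finitebound}).
\hfill\qed
\end{lemma}

Any decoder needs $m\ge f$, and the Hamming bound gives $m\ge t\log(n/t)$. For iterative decoders these two bounds add.

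\begin{theorem}[Additive law]\label{additive}
Consider a sequence of binary linear codes with $n\to\infty$ and $d>2t\ge2$, together with dictionaries $U$ of size $N$. Let
\begin{equation}
A\defeq f+t\log(n/t).
\end{equation}
If $A=o(n)$, $\log(Nn)=o(A)$ and $P_U(f)\ge2^{-o(A)}$, then
\begin{equation}
m\ge(1-o(1))A.
\end{equation}
(Proof)
We may assume $m\le A$. Then $m=o(n)$, and $t\le m/2=o(n)$ by the Singleton bound. Fix $0<\lambda<1$ and let $\theta=\lambda^2/36$. Since $h(\theta)\le2\sqrt\theta=\lambda/3$, condition (\ref{range}) holds for large $n$. Lemma \ref{finite} gives
\[
m\ge(1-3\lambda)f+t\log\frac nt-t\log\frac4{\lambda^2}-o(A).
\]
Because $n/t\to\infty$, we have $t=o(A)$. Hence $m\ge(1-3\lambda-o(1))A$, and $\lambda$ is arbitrary.
\hfill\qed
\end{theorem}
The stopping distance of a matrix never exceeds $d$. Theorem \ref{additive} therefore also holds if the stopping distance is required to exceed $2t$. The constructions below guarantee only the minimum distance.

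\subsection{Matching constructions}
If $A=n^{o(1)}$, then $A=(1-o(1))(f+t\log n)$, and BCH codes meet the Hamming bound asymptotically. In this range Theorem \ref{additive} is exact.

\begin{theorem}[Tightness]\label{tight}
Let $n=2^b\to\infty$ and $f,t\ge1$, and assume that $\log n=o(A)$ and $A=n^{o(1)}$. For each of the following parameter choices, there are codes with $d>2t$ and parity check matrices on which BP corrects $f$ random erasures with probability $1-o(1)$.

(a) At most $n^{1+o(1)}$ rows, and $m\le(1+o(1))A$.

(b) For any fixed power of two $B\ge1$, at most $2^{f/B+o(A)}$ rows, and
\begin{equation}
m\le A-\min\{f/B,\ t\log n\}+o(A).
\end{equation}
(Proof)
Index the positions by the elements $\alpha$ of the field $F_n$. The overall parity check and the checks
\begin{equation}\label{bch}
\sum_\alpha x_\alpha\alpha^i=0,\qquad i=1,3,\ldots,2t-1,
\end{equation}
form $tb+1$ binary rows. They define an extended BCH code and guarantee $d>2t$ \cite{MS}.

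(a) Let $L=b$ and $\eta=(\log A/L)^{1/4}$, so that $\eta\to0$. Divide the positions into $B=\lceil f/((1-2\eta)L)\rceil$ nearly equal blocks. For large $n$ we have $B\le A$, and each block has at most $(1+\eta)n/B$ positions. Its mean number of erasures is thus at most $(1-\eta)L$. Since $\eta^2L/\log A\to\infty$, Lemma \ref{blocks} provides a matrix $H^{(L)}$ with failure probability $o(1)$. It has at most $Bn$ rows and rank at most $BL=f+o(A)$. Append the BCH rows to it.

(b) Let the blocks be the cosets of an additive subgroup of $F_n$ of index $B$. Put
\[
\eta=b^{-1/2},\quad t'=\Bigl\lceil\frac{(1+\eta)f}{Bb}\Bigr\rceil+1,\quad L=t'b,
\]
so that $L=f/B+o(A)$. Impose the checks (\ref{bch}) for $i=1,3,\ldots,2t'-1$ on each block separately, and take the redundant extension. Summing over the blocks gives the global checks with these exponents. It therefore suffices to append the global checks with $2t'-1<i\le2t-1$ and the overall parity check. Consequently,
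\[
m\le BL+\max\{t-t',0\}\,b+1,
\]
which is the claimed bound. There are at most $B2^L+tb+1$ rows. By Lemma \ref{weil} of the Appendix, the erased columns of every block are independent with probability $1-o(1)$.
\hfill\qed
\end{theorem}
For $B=1$, part (b) gives $m\le(1+o(1))\max\{f,t\log n\}$, which is optimal for any decoder.

\begin{example}
Let $f=t\log n$, with $t\to\infty$ and $t=n^{o(1)}$. The optimal redundancy is $(2+o(1))f$ for matrices with $n^{1+o(1)}$ rows, and no linear graphical model of size $2^{o(f)}$ does better. With about $2^{f/B}$ rows, redundancy $(2-1/B+o(1))f$ suffices. The hypothesis $\log N=o(A)$ of Theorem \ref{additive} therefore cannot be replaced by $\log N\le\mu A$ for any fixed $\mu>0$.
\hfill\qed
\end{example}

\section{Asymptotic trade-off at fixed rate}
We now let the distance and the number of erasures grow linearly with $n$.

\subsection{Upper bounds on the rate}
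\begin{definition}[Iterative rate function]
Let $0<\delta<1/2$ and $0<\epsilon<1$. Consider the sequences of binary linear codes and dictionaries with $n\to\infty$, $k/n\to R$, $\liminf d/n\ge\delta$, $N=2^{o(n)}$, and $P_U(f)\ge2^{-o(n)}$ for some $f=(\epsilon+o(1))n$. The supremum of $R$ over these sequences is denoted by $R^*(\delta,\epsilon)$.
\hfill\qed
\end{definition}

This definition covers the usual BP threshold, which asks only for a vanishing bit erasure rate on the BEC with erasure probability $\epsilon$. Indeed, in that case there are $f=(\epsilon+o(1))n$ and $g=o(n)$ such that, with probability at least $1/2$, at most $g$ of $f$ random erasures remain. Revealing $g$ more erased positions at random covers the remaining ones with probability at least $1/\binom fg$. Hence $P_U(f-g)\ge2^{-o(n)}$.

We write $p\defeq1-\epsilon$ for the capacity. Without a limit on the size, every rate below
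\begin{equation}\label{benchmark}
\min\{p,\ 1-h(\delta)\}
\end{equation}
is attained by a random code with all dual codewords as rows, since BP is then a maximum likelihood decoder. This is the ensemble of \cite{Wadayama} with $L=m$.

\begin{theorem}[Upper bounds on $R^*$]\label{upper}
\mbox{}

(a) If $\delta\le\epsilon$, then
\begin{equation}
R^*(\delta,\epsilon)\le p-\frac\delta2\log\frac{\delta}{4\epsilon^2}.
\end{equation}

(b) For all $\delta$ and $\epsilon$,
\begin{equation}
R^*(\delta,\epsilon)\le p\Bigl(1-\frac{2^{-22}\,\delta^2}{\log^2(1/\delta)}\Bigr).
\end{equation}

(c) If $\rho\defeq1-2\delta\le1/4$, then
\begin{equation}
R^*(\delta,\epsilon)\le3p\rho\log(1/\rho).
\end{equation}
(Proof)
Take a sequence as in the definition, with $R>0$. Since $f\le m$, we have $R\le p$.

(a) Let $x=\delta/\epsilon^2$. If $x\le4$, the claim follows from $R\le p$. Assume $x>4$ and put $\lambda=\delta/\epsilon\le1$. If $\lambda\le1-R$, then
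\[
1-R\ge x\epsilon\ge\epsilon+\frac\epsilon2\log\frac x4\ge\epsilon+\frac\delta2\log\frac x4,
\]
as required. If $\lambda>1-R$, then (\ref{range}) holds for small fixed $\theta$ and large $n$. Apply Lemma \ref{finite} with $t=(\delta/2-o(1))n$. Dividing by $n$, and letting first $n\to\infty$ and then $\theta\to0$, we obtain
\[
p-R\ge\frac\delta2\log\frac{2\lambda^2}\delta-\epsilon\log(1+\lambda)\ge\frac\delta2\log\frac{2x}{e^2}.
\]
The last step uses $\epsilon\log(1+\lambda)\le\delta\log e$. The claim follows from $e^2<8$.

(b) We puncture the code to a high rate code and apply (a). Let
\[
\gamma=\frac{2^{-12}\,\delta}{\log(1/\delta)},\qquad\tau=8\gamma^2.
\]
We must show that $R\le p(1-4\gamma^2)$. If $\epsilon\le\gamma$, the Singleton bound gives $R\le1-\delta\le(1-\gamma)^2\le p(1-4\gamma^2)$. Assume therefore that $\epsilon>\gamma$. Since $\log(1/\gamma)\le14\log(1/\delta)$, we have
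\begin{equation}\label{tau}
\tau\le h(\tau)\le16\gamma^2\log(1/\gamma)<\gamma\delta/16 .
\end{equation}

Let $\kappa=n-f$ and $f'=\lfloor\gamma\kappa\rfloor$, so that $f'\le f$ for large $n$. Choose $K$ uniformly of size $\kappa$. Then choose a uniform set $Y$ of $f'$ positions outside $K$, and put $J=K\cup Y$. Call $J$ {\em good} if every nonzero codeword has more than $\tau\kappa$ ones in $J$.

Fix a decoded $K$. Codewords are determined by their restrictions to $K$, so at most $2^{\kappa h(\tau)}$ nonzero codewords have at most $\tau\kappa$ ones in $K$. For large $n$, each of them has at least $\delta n/2$ ones outside $K$. By the Chernoff bound, it has at most $\delta f'/4$ ones in $Y$ with probability at most $e^{-\delta f'/16}$. By (\ref{tau}), we have $\delta f'/4>\tau\kappa$ and $2^{\kappa h(\tau)}e^{-\delta f'/16}\to0$. Hence, given any decoded $K$, the set $J$ is good with probability at least $1/2$.

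It follows that some good $J$ satisfies
\[
\Pr[K\mbox{ is decoded}\mid J]\ge P_U(f)/2.
\]
Given $J$, the set $K$ is uniform among the subsets of $J$ of size $\kappa$. Restriction to $J$ is an isomorphism from $C$ to the punctured code $C_J$. Thus $U$ is also a dictionary for $C_J$, with the deleted bits acting as hidden variables, and it corrects $f'$ random erasures with probability at least $2^{-o(n)}$. The codes $C_J$ have length $\Theta(n)$ and parameters
\[
R'=\frac{R}{p(1+\gamma)},\quad\epsilon'=\frac\gamma{1+\gamma},\quad\delta'=\frac\tau{1+\gamma}.
\]
Here $\delta'\le\epsilon'$ and $\delta'/(4\epsilon'^2)\ge2$. Part (a) gives $R'\le1-\epsilon'-\delta'/2$, which is $R\le p(1-4\gamma^2)$.

(c) Put $\omega=3p\rho$, and suppose that $R>\omega\log(1/\rho)$. Then $R>2\omega$, so Lemma \ref{window} applies with $\lambda=1-2\omega$ and small fixed $\theta$. The vectors which it supplies have weight within $2n\sqrt\theta$ of $\omega n$. Every nonzero codeword has bias at most $\rho+o(1)$. Take the union bound using Lemma \ref{count}(b) and the second bound in (\ref{contain}). Letting $n\to\infty$ and then $\theta\to0$, we obtain
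\[
0\le\omega\log\frac{ep}{\omega}+\max\{-R,\ \omega\log\rho\}=\omega\log\frac e3 .
\]
The right hand side is negative, which is a contradiction.
\hfill\qed
\end{theorem}
By passing to subsequences, we see that a code sequence whose rate exceeds one of these bounds needs models of size $2^{\Omega(n)}$.

\subsection{Lower bound on the rate}
The weight calculation below is of the kind used by Thommesen \cite{Thommesen} for concatenated codes.

\begin{theorem}[Lower bound on $R^*$]\label{lower}
Whenever the right hand side is positive,
\begin{equation}\label{lowerbound}
R^*(\delta,\epsilon)\ge p-\delta\log\frac1{2^\epsilon-1}.
\end{equation}
This value is approached by BP on parity check matrices with polynomially many rows.\\
(Proof)
Fix a rational $\epsilon'\in(\epsilon,1)$, and put $\eta=1-\epsilon/\epsilon'$ and $z=2^{\epsilon'}-1$. Use the ensemble of Lemma \ref{blocks} with $B=\lceil e^{\eta^2L/16}\rceil$ blocks of length $\ell=L/\epsilon'$, and let $L\to\infty$. The number of rows is polynomial in $n=B\ell$. The average failure probability for $\lfloor\epsilon n\rfloor$ erasures tends to zero.

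For the code defined by these rows,
\[
E\Bigl[\sum_{\ve c}z^{|\ve c|}\Bigr]\le\bigl(1+2^{-L}(1+z)^\ell\bigr)^B=2^B.
\]
So it has on average at most $2^Bz^{-\delta n}$ words of weight at most $\delta n$. Append $\lceil\delta n\log(1/z)\rceil+2B$ uniformly random rows. A nonzero word of such weight remains with probability at most $2^{-B}$. By the Markov inequality, some member of the ensemble has both $d>\delta n$ and failure probability $o(1)$. Its rate is at least $1-\epsilon'-\delta\log(1/z)-o(1)$. Finally, let $\epsilon'\to\epsilon$.
\hfill\qed
\end{theorem}

\subsection{Comparison of the bounds}
\begin{corollary}\label{compare}
(a) If $\delta\le\epsilon\to0$ and $\log\delta/\log\epsilon\to1$, then
\begin{equation}
\bigl(\tfrac12-o(1)\bigr)h(\delta)\le p-R^*(\delta,\epsilon)\le(1+o(1))h(\delta).
\end{equation}

(b) If $p\le\rho=1-2\delta\le1/4$, then
\begin{equation}
p\rho/2\le R^*(\delta,\epsilon)\le3p\rho\log(1/\rho).
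\end{equation}
(Proof)
Part (a) follows from Theorems \ref{upper}(a) and \ref{lower}. The upper bound in (b) is Theorem \ref{upper}(c).

The right hand side of (\ref{lowerbound}) is an affine function of $\rho$, and it equals $p$ at $\rho=1$. At $\rho_0=2^p-1$, which lies in $[p\ln2,p]$, it equals
\[
1-h\Bigl(\frac{1-\rho_0}2\Bigr)\ge\frac{\rho_0^2}{2\ln2}\ge\frac{p\rho_0}2 .
\]
It is therefore at least $p\rho/2$ on the whole interval $[\rho_0,1]$.
\hfill\qed
\end{corollary}
The factor 2 in (a) is the same as the factor between the Hamming and Gilbert--Varshamov bounds at high rate.

\begin{example}
Let $\epsilon=10^{-4}$ and $\delta=5\times10^{-6}$. Since $h(\delta)<\epsilon$, (\ref{benchmark}) shows that $m/n$ can approach $10^{-4}$ with exponentially many rows. With subexponential size, the best value lies between $1.17\times10^{-4}$ and $1.70\times10^{-4}$.
\hfill\qed
\end{example}

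\begin{example}
A low rate code on the Gilbert--Varshamov bound has $R\approx\rho^2/(2\ln2)$. By Theorem \ref{upper}(c), a model of subexponential size needs $p=\Omega(\sqrt R/\log(1/R))$, whereas capacity permits $p=R$. For $\rho=10^{-3}$, it must receive more than $33k$ bits to recover $k$ information bits.
\hfill\qed
\end{example}

\section{Conclusion}
For binary linear codes decoded on a fixed linear graphical model of subexponential size, minimum distance and erasure threshold must be paid for separately. In the high rate range of Theorem \ref{tight}, the optimal redundancy is asymptotically the sum of the two individual costs. At low rate, within the range of Corollary \ref{compare}(b), the capacity is multiplied by $1-2\delta$ up to a logarithmic factor. Exponentially many redundant rows, as considered in \cite{Wadayama}, remove the additive penalty, and no subexponential model does so.

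The bounds do not match for fixed $\epsilon$ and $\delta\to0$. There the gap to capacity is only shown to lie between the orders $\delta^2/\log^2(1/\delta)$ and $\delta$. Nonlinear realizations and channels other than the BEC are also left open.

\section*{Appendix}
\subsection*{Erased columns of the BCH blocks}
We use the Weil--Carlitz--Uchiyama bound \cite[Ch.~9]{MS}: if $g$ is a polynomial of odd degree $D$ over $F_n$, $n=2^b$, then
$|\sum_{\alpha\in F_n}(-1)^{\Tr\, g(\alpha)}|\le(D-1)\sqrt n$.

\begin{lemma}\label{weil}
In the construction of Theorem \ref{tight}(b), with probability $1-o(1)$, the erased columns of the $L$ rows of every block are linearly independent.\\
(Proof)
Since $B$ is fixed, it suffices to treat one block. Its number $x$ of erasures has mean $f/B$ and variance at most $f/B$. By the Chebyshev inequality,
\[
\Pr[x>L-b/2]\le\frac{f/B}{(\eta f/B+b/2)^2}\le\frac1{2\eta b}=o(1).
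\]
Fix $x\le L-b/2$. We may sample the $x$ positions with replacement, because a repeated position makes the columns dependent.

The $2^L$ combinations of the rows are the functions $\Tr\, g(\alpha)$, where $g$ ranges over the polynomials with exponents in $\{1,3,\ldots,2t'-1\}$. Let $\beta_g$ be the average of $(-1)^{\Tr\, g(\alpha)}$ over the block. The indicator function of the block is $1/B$ times a signed sum of $B$ additive characters. So if $\deg g\ge3$, the bound quoted above gives $|\beta_g|\le2t'B/\sqrt n$. Among the polynomials $g(\alpha)=y\alpha$, only $B$ have $\beta_g\ne0$.

If the sampled $L\times x$ matrix has rank $r$, then exactly $2^{L-r}$ polynomials $g$ give a combination vanishing on the sample. Hence
\begin{eqnarray*}
E[2^{x-r}]&=&2^{x-L}\sum_g\Bigl(\frac{1+\beta_g}2\Bigr)^x\\
&\le&B\,2^{-b/2}+\Bigl(1+\frac{2t'B}{\sqrt n}\Bigr)^{L}=1+o(1),
\end{eqnarray*}
because $t'L=n^{o(1)}$. Since $E[2^{x-r}]\ge1+\Pr[r<x]$, the claim follows.
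\hfill\qed
\end{lemma}

\end{document}
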